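# The Price of Normalization in Conditional Density Estimation: Sharp Polynomial-Time Rates for Linear and Power Models under Noisy-Parity Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares conditional density estimation fits a linear model without its normalization factor and normalizes only in the test phase. We determine how accurately a polynomial-time method can learn the normalized model itself. Take a non-negative combination of $b$ known non-negative basis functions, raise it to a fixed power $s\ge1$, and normalize it. Suppose that some member of this model has Kullback-Leibler error at most $\Delta$, and that its normalization factor varies over the inputs by a ratio of at most $R$. With $n$ samples and unlimited computation, error $\Delta+b/n$ is attainable up to logarithms. We give an estimator with error $R^{1/s}(\Delta+b/n)$ up to logarithms, which runs in polynomial time when the integrals over the output can be evaluated. Our main theorem shows that this rate is optimal up to a factor $n^{o(1)}$ whenever it is below one. The theorem assumes near-exponential hardness of learning parity with noise, takes $b$, $R$ and $\Delta$ to be powers of $n$ (or $\Delta=0$), and concerns worst-case input distributions. It covers all polynomial-time estimators, and for $s=1$ it extends to Gaussian kernel models with fixed centers.

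**Keywords:** conditional density estimation, normalization factor, computational-statistical gap, oracle inequality, learning parity with noise

## 1 Introduction

A conditional density $p(y|x)$ records features of an input-output relation that a regression function leaves out, such as several modes or input-dependent noise. A model for it must integrate to one at every input. The usual way to arrange this is to divide a non-negative function by its integral. This paper asks what that division costs.

Sugiyama et al. [22] proposed *least-squares conditional density estimation* (LS-CDE), whose output has the form

$$p_\alpha(y|x)=\frac{\alpha^\top\phi(x,y)}{\int\alpha^\top\phi(x,y')\,dy'},\qquad \alpha\ge0,\quad\phi\ge0.\tag{1}$$

They fit only the numerator, and they identify the absence of the denominator from the optimization as a major advantage over maximum likelihood. However, their convergence theorem assumes that the unnormalized model already contains the true conditional density. It does not address members of (1) whose denominator varies with $x$.

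Likelihood-based aggregation treats all members of (1), and its statistical theory is well developed [4]. However, the likelihood of (1) is not log-concave, so this theory does not supply an efficient algorithm. Online algorithms for *specialists* [15] are efficient. However, they control only an error weighted by the denominator, which says little about inputs where the denominator is small.

We show that this weighting is forced by computation. Our results cover the family in which the numerator of (1) is raised to a power $s\ge1$ before normalization. This family connects the linear model to the log-linear model with which [22] compares it. Let $R$ bound the ratio of the largest to the smallest normalization factor, and let $\Delta$ bound the approximation error. Up to factors $n^{o(1)}$, the worst-case Kullback-Leibler errors are as follows.

| Estimators | Error |
|---|---|
| Unlimited computation | at most $\Delta+b/n$ |
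| Polynomial time | exactly $\min\{1,\ R^{1/s}(\Delta+b/n)\}$ |

The table refers to binary outputs, arbitrary input distributions, and values of $b,R,\Delta$ that are powers of $n$, with $\Delta=0$ allowed. The upper bounds are unconditional. The lower bound assumes that learning parity with noise in dimension $\kappa$ needs circuits of size $2^{\kappa^{1-o(1)}}$, and it allows the estimate to lie outside the model.

Under these conditions, normalization multiplies the sample size needed for a correctly specified model by $R^{1/s}$. It also multiplies the approximation error by $R^{1/s}$, and no polynomial amount of data removes this second loss.

Section 2 formulates the problem and gives the upper bounds. Section 3 proves the matching lower bound, which is our main contribution. Section 4 relates the results to earlier work, and Section 5 concludes.

## 2 A Polynomial-Time Method for Normalized Models

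We first define the models and then construct and analyze an estimator.

### 2.1 Normalized Linear and Power Models

We observe i.i.d. pairs $(x_i,y_i)$, $i=1,\dots,n$, with conditional density $p(y|x)$ and an arbitrary input distribution. For discrete outputs, integrals over $y$ are sums. Fix a rational $s\ge1$ and known basis functions $\phi_1,\dots,\phi_b\ge0$ with $\phi_l(x,\cdot)\in L_s$. For $\alpha\ge0$, define

$$f_\alpha:=\alpha^\top\phi,\qquad Z_\alpha(x):=\int f_\alpha(x,y)^s\,dy,\qquad N_\alpha:=Z_\alpha^{1/s},\qquad p_\alpha(y|x):=\frac{f_\alpha(x,y)^s}{Z_\alpha(x)}.$$

The case $s=1$ is (1). For general $s$, the unnormalized model $f_\alpha^s$ can be fitted by convex optimization under the density power divergence of index $1/s$ [1]. If $\phi_l=e^{\psi_l/s}$ and $\sum_l\alpha_l=1$, then $f_\alpha^s\to\exp(\alpha^\top\psi)$ as $s\to\infty$.

Write $\mathrm{KL}_x(q)$ and $\mathrm{TV}_x(q)$ for the Kullback-Leibler divergence and the total variation distance from $p(\cdot|x)$ to $q(\cdot|x)$. Pinsker's inequality gives $2\,\mathrm{TV}_x^2\le\mathrm{KL}_x$. Let $\mathcal P(R,\Delta)$ be the set of joint distributions for which some $\alpha\ge0$ satisfies

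$$1/R\le Z_\alpha(x)\le1\ \text{ almost surely},\qquad \mathbb E\,\mathrm{KL}_x(p_\alpha)\le\Delta.$$

Rescaling $\alpha$ leaves $p_\alpha$ unchanged, so the first condition restricts only the relative variation of $Z_\alpha$. The case $R=1$, $\Delta=0$ says that the unnormalized model is correct, as assumed in [22].

### 2.2 A Centroid Approach

Let $x_{n+1}$ be the test input. Discard the basis functions that vanish at all $n+1$ inputs. Rescale each remaining one so that $\max_i\|\phi_l(x_i,\cdot)\|_s=1$. The set

$$\mathcal A:=\{\alpha\ge0:\ N_\alpha(x_i)\le1\text{ for }i=1,\dots,n+1\}$$

is convex, contains the origin and the unit vectors, and lies in the unit cube.

For $i=1,\dots,n+1$, let $\bar\alpha_i$ be the mean of the density on $\mathcal A$ proportional to $\prod_{j<i}v_j(\alpha)$. Let $\alpha_i$ be the strictly positive approximation of $\bar\alpha_i$ described in Section 2.3. Put $p_i:=p_{\alpha_i}$ and

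$$v_i(\alpha):=1+\frac{f_\alpha(x_i,y_i)}{p_i(y_i|x_i)^{1/s}}-\int f_\alpha(x_i,y)\,p_i(y|x_i)^{1-1/s}\,dy.$$

The estimate is

$$\widehat p(y|x_{n+1}):=\frac1{n+1}\sum_{i=1}^{n+1}p_i(y|x_{n+1}).$$

It uses neither $R$ nor $\Delta$. The function $v_{n+1}$ involves the unseen test output and appears only in the analysis.

Each $v_i$ is affine and satisfies $v_i(\alpha_i)=1$. By Hölder's inequality, the integral in $v_i$ is at most $N:=N_\alpha(x_i)$. Hence $v_i\ge1-N\ge0$ on $\mathcal A$. For $\alpha\in\mathcal A$ with $N>0$, the weighted arithmetic-geometric mean inequality gives

$$v_i(\alpha)\ge1-N+N\left(\frac{p_\alpha(y_i|x_i)}{p_i(y_i|x_i)}\right)^{1/s}\ge\left(\frac{p_\alpha(y_i|x_i)}{p_i(y_i|x_i)}\right)^{N/s}.\tag{2}$$

### 2.3 Computing the Centroids

We assume that the basis functions and the above integrals over $y$ can be evaluated efficiently. For binary outputs the integrals have two terms. For $s=1$ they reduce to $\int\phi_l\,dy$, which has a closed form for Gaussian kernels.

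We use the theorem of Dyer, Frieze and Kannan [13]. Suppose that a convex body is given by a weak membership oracle and by inner and outer balls whose radii have polynomially bounded ratio. Then its volume can be approximated with high probability, in time polynomial in the dimension and the inverse relative error.

The vector $\bar\alpha_i$ is the $\alpha$-part of the centroid of the convex body

$$\{(\alpha,u_1,\dots,u_{i-1}):\ \alpha\in\mathcal A,\ 0\le u_j\le v_j(\alpha)\}.$$

Adding a coordinate $0\le u_0\le\alpha_l$ multiplies the volume by $\bar\alpha_{i,l}$. Each coordinate of $\bar\alpha_i$ is therefore a ratio of two volumes.

In dimension $d$, the centroid of a convex body lies at least a fraction $1/(d+1)$ of the width from each supporting hyperplane. Hence $\bar\alpha_{i,l}\in[1/Q,1]$, where $Q:=b+n+1$. We estimate the volume ratios and clip them to this interval to obtain $\alpha_i$. Clipping ensures that $v_i\le1+bQ$ on $\mathcal A$. Also $v_i\ge1/2$ on $\frac12\mathcal A$, so the required balls are available.

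Let $\xi=1/(8(n+1))$. We choose the accuracy so that $(1-\xi)\alpha_i\le\bar\alpha_i\le(1+\xi)\alpha_i$, except with probability $1/(2(n+1)Q^2)$. On this event, $v_i(\bar\alpha_i)\le1+2\xi N_{\alpha_i}(x_i)\le1+4\xi$. Otherwise $\log v_i(\bar\alpha_i)\le Q^2$. Consequently,

$$\sum_{i=1}^{n+1}\mathbb E\log v_i(\bar\alpha_i)\le1.\tag{3}$$

The total running time is polynomial in $n$ and $b$.

### 2.4 Convergence Analysis

Expectations below are over the training samples, the test input $x$, and any internal randomness.

**Theorem 1.** *Let $\alpha\ge0$ satisfy $0<N_\alpha(x)\le1$ almost surely and $\mathbb E\,\mathrm{KL}_x(p_\alpha)<\infty$. Then*

$$\mathbb E[N_\alpha(x)\,\mathrm{KL}_x(\widehat p)]\le\mathbb E[N_\alpha(x)\,\mathrm{KL}_x(p_\alpha)]+s\,\frac{b\log(n+2)+2}{n+1}.\tag{4}$$

*In particular, on $\mathcal P(R,\Delta)$,*

$$\mathbb E\,\mathrm{KL}_x(\widehat p)\le R^{1/s}\left(\Delta+s\,\frac{b\log(n+2)+2}{n+1}\right).$$

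*Proof.* In the rescaled coordinates, $\alpha\in\mathcal A$. Put $V_i:=\int_{\mathcal A}\prod_{j\le i}v_j$. Since $v_i$ is affine, $V_i/V_{i-1}=v_i(\bar\alpha_i)$.

Let $\epsilon=1/(n+2)$. On the subset $(1-\epsilon)\alpha+\epsilon\mathcal A$ of $\mathcal A$, each $v_i$ is at least $(1-\epsilon)v_i(\alpha)$. Hence $V_{n+1}/V_0\ge\epsilon^be^{-1}\prod_iv_i(\alpha)$. Together with (2) and (3), this yields

$$\sum_{i=1}^{n+1}\mathbb E\left[N_\alpha(x_i)\log\frac{p_\alpha(y_i|x_i)}{p_i(y_i|x_i)}\right]\le s\,(b\log(n+2)+2).$$

The prediction $p_i$ does not use $y_i$, so the $i$th term equals

$$\mathbb E\big[N_\alpha(x_i)\,(\mathrm{KL}_{x_i}(p_i)-\mathrm{KL}_{x_i}(p_\alpha))\big].$$

Moreover, $p_i$ depends symmetrically on $x_i,\dots,x_{n+1}$. We may therefore replace $x_i$ by $x_{n+1}$ in this expectation. Averaging over $i$ and using convexity of the divergence gives (4). The last claim follows from $R^{-1/s}\le N_\alpha\le1$. ∎

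Without a limit on computation, $R$ enters only through a logarithm.

**Proposition 2.** *Some estimator satisfies, on $\mathcal P(R,\Delta)$,*

$$\mathbb E\,\mathrm{KL}_x(\widehat p)\le\Delta+\frac{b\log(1+s(n+1)R^{1/s})+1}{n+1}.$$

*Proof.* Replace $p_i$ by the Bayesian predictive density after $i-1$ observations, with the uniform prior on $\mathcal A$. Take $1/\epsilon=1+s(n+1)R^{1/s}$. For $\alpha'\in(1-\epsilon)\alpha+\epsilon\mathcal A$, we have $f_{\alpha'}\ge(1-\epsilon)f_\alpha$ and $N_{\alpha'}\le(1-\epsilon)N_\alpha+\epsilon$ at each $x_i$. Thus $p_{\alpha'}\ge e^{-1/(n+1)}p_\alpha$ there. The marginal likelihood $\prod_ip_i(y_i|x_i)$ is then at least $\epsilon^be^{-1}\prod_ip_\alpha(y_i|x_i)$. Take logarithms and average as before. ∎

## 3 Optimality among Polynomial-Time Methods

We now show that the factor $R^{1/s}$ in Theorem 1 is needed in front of both terms.

### 3.1 Hardness Assumption and Main Theorem

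A *noisy parity example* with secret $\zeta\in\mathbb F_2^\kappa$ is a pair $(a,\varepsilon)$. The vector $a$ is uniform on $\mathbb F_2^\kappa$, and $\varepsilon$ is the sign $(-1)^{\langle a,\zeta\rangle}$, flipped independently with probability $1/4$. In a *null example*, $\varepsilon$ is a fair sign independent of $a$.

**Assumption LPN.** *For every $c_0<1$ and all large $\kappa$, no randomized circuit of size $2^{\kappa^{c_0}}$ distinguishes independent noisy parity examples with a common uniform secret from independent null examples with advantage exceeding $2^{-\kappa^{c_0}}$.*

The fastest algorithm known to us takes time $2^{O(\kappa/\log\kappa)}$ [6], which is consistent with this assumption.

A *polynomial-time estimator* receives the training samples and a test input, together with the values of the basis functions at these inputs. It must be able to draw from its estimate $\widehat p(\cdot|x)$ in time $n^{O(1)}$. The form of the estimate is unrestricted.

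Fix $\mu\in(0,1)$, $\rho>0$ and $\nu\in(0,\infty]$, and set

$$b=\lceil n^\mu\rceil,\qquad R=n^\rho,\qquad\Delta=n^{-\nu},\qquad\tau:=\max\{0,\ \min(1-\mu,\nu)-\rho/s\}.$$

The value $\nu=\infty$ means that the model is correctly specified.

**Theorem 3.** *Suppose that Assumption LPN holds. For every polynomial-time estimator, every $\eta>0$ and all large $n$, there are $b$ basis functions with values in $\{0,1\}$ and a distribution in $\mathcal P(R,\Delta)$ with outputs in $\{-1,1\}$ such that*

$$\mathbb E\,\mathrm{TV}_x(\widehat p)^2\ge n^{-\tau-\eta}.$$

*This remains true if the estimator also receives polynomially many unlabeled inputs.*

Theorem 1 gives error $n^{-\tau+o(1)}$ when $\tau>0$, and predicting a fair sign does so when $\tau=0$. Under the assumption, $\tau$ is therefore the exact polynomial-time exponent for binary outputs. This holds for the Kullback-Leibler error, the squared total variation error, and the squared Hellinger error, which lies between them up to constants. Proposition 2 attains the larger exponent $\min(1-\mu,\nu)$.

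The proof arranges the basis functions in $t$ levels. From one level to the next, the weight falls by a factor of about $\theta^2$ and the bias of the output grows by a factor $1/\theta$. The levels nearly cancel in all low-order statistics, leaving a residue of about $\theta^t\approx R^{-1/(2s)}$. Detecting this residue takes about $R^{1/s}$ samples. Once it is removed, the data can be generated from noisy parity examples.

### 3.2 A Signed Measure with Alternating Levels

The *level* of a word $z\in\{1,\dots,t\}^K$ is $\min_uz_u$.

**Lemma 4.** *Let $k\ge2$, $T\ge t\ge2$ and $D\ge16$ be integers, and put $K=Dk^2$ and $\theta=8/D$. There is a function $\omega$ on $\{1,\dots,t\}^K$ with the following properties.*

*(a) $\sum_z\omega(z)F(z)=0$ whenever $F$ depends on fewer than $k$ coordinates.*

*(b) At level $1$, $|\omega(z)|\le D\theta^{t-1}$. At each level $i\ge2$,*

$$\frac{\theta^{t-i}}{2T^K}\le(-1)^i\omega(z)\le D\theta^{t-i}.$$

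*(c) $|\omega(t,\dots,t)|=1$ and $\sum_z|\omega(z)|\le8$.*

*Proof.* Lagrange interpolation at the $k$ nodes $1,D,4D,\dots,(k-1)^2D$ gives numbers $\beta_1,\dots,\beta_K$, zero off the nodes, such that $P(0)=\sum_j\beta_jP(j)$ for all polynomials $P$ of degree less than $k$. We have $\beta_1>0$, and for $1\le j<k$,

$$|\beta_{Dj^2}|=\frac1{Dj^2-1}\prod_{\substack{1\le i<k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{Dj^2-1}\cdot\frac{2\,((k-1)!)^2}{(k-1-j)!\,(k-1+j)!}\le\frac2{(D-1)j^2}.$$

The negative coefficients thus have total mass at most $4/D=\theta/2$. Since $\sum_j\beta_j=1$, the positive ones have total mass at most $2$.

For a word $z$ of level $i\ge2$, let $O_j(z)$ be the distribution obtained by overwriting a uniformly random set of $j$ coordinates with the symbol $i-1$. For $j\ge1$, it is supported on level $i-1$. For a non-negative measure $d$ on level $i$, define

$$U^\pm d:=\sum_zd(z)\sum_j\max(\pm\beta_j,0)\,O_j(z).$$

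The probability that a random $j$-set meets a fixed set of fewer than $k$ coordinates in a prescribed subset is a polynomial in $j$ of degree less than $k$. Hence, for $F$ as in (a), the mean of $F$ under $O_j(z)$ is such a polynomial, with value $F(z)$ at $j=0$. It follows that $d-U^+d+U^-d$ annihilates $F$.

Let $d_t$ be the unit mass at $(t,\dots,t)$, the only word of level $t$. Define

$$d_i:=U^-d_{i+1}+\frac{\theta^{t-i}}{2T^K}\mathbf 1_{\text{level }i}\quad(2\le i<t),\qquad\omega:=\sum_{i=2}^t(-1)^i(d_i-U^+d_i+U^-d_i).$$

Then (a) holds. By downward induction, $d_i$ has mass at most $\theta^{t-i}$. Hence $\sum_z|\omega(z)|\le4\sum_i\theta^{t-i}\le8$. On level $t$ we have $\omega=(-1)^t$, which completes (c).

On a level $2\le i<t$,

$$(-1)^i\omega=d_i+U^+d_{i+1}-U^-d_{i+1}=\frac{\theta^{t-i}}{2T^K}+U^+d_{i+1}.$$

The last term lies between $0$ and $2\theta^{t-i-1}=D\theta^{t-i}/4$. On level $1$, $|\omega|\le3\theta^{t-2}\le D\theta^{t-1}$. This proves (b). ∎

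### 3.3 Basis Function Design

Fix a positive integer $A$, to be chosen later. Write $L=\log n$, and let $T=2^\ell$ be the power of two in $(L,2L]$. Set

$$k=\lceil L^{1/(A+4)}\rceil,\qquad w=\lceil L/\sqrt k\,\rceil,\qquad\kappa=kw,$$

$$D=k^A,\qquad K=Dk^2,\qquad\theta=\frac8D,\qquad M=\frac{2K}\theta,\qquad c=\frac1{128\,s\,T^K}.$$

Let $J$ be the least integer with $\Lambda:=(3/2)^J-1\ge2DT^K/c$, and put $H=K+kJ$. Finally, let $t$ be the largest integer with

$$2HM^t\le R^{1/s},\tag{5}$$

and put $\delta=D\theta^{t-1}$.

We have $J=O(K\ell)$, $H\ell=O(k^{A+3}\ell^2)=o(L)$ and $w\ell=o(L)$. For large $n$, also $H\le2^w$ and $2\le t<T$, and Lemma 4 applies. Since $M=k^{2A+2}/4$, $\theta^{-2}=k^{2A}/64$ and $M^t=n^{\rho/s-o(1)}$,

$$\delta^2=n^{-\frac\rho s\frac A{A+1}+o(1)},\qquad c^2T^{-H}=n^{-o(1)},\qquad\kappa\ge L^{1+1/(2A+8)}.\tag{6}$$

**Inputs and hidden words.** Regard $\zeta\in\mathbb F_2^\kappa$ as a polynomial of degree less than $k$ over $\mathbb F_{2^w}$. Let $S_1\zeta,\dots,S_H\zeta\in\mathbb F_2^w$ be its values at $H$ distinct points. The maps $S_u$ are $\mathbb F_2$-linear, and any $k$ of these values determine $\zeta$.

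An input is a tuple $x=(x^1,\dots,x^H)$ with $x^u=(B_u,o_u)\in\mathbb F_2^{\ell\times w}\times\mathbb F_2^\ell$. Its *hidden word* $h$ has symbols

$$h_u:=B_uS_u\zeta+o_u\in\mathbb F_2^\ell,$$

which we identify with $0,\dots,T-1$ by binary expansion. For every $\zeta$, a uniform input has a uniform hidden word.

Write $h=(z,g)$, where $z$ consists of the first $K$ symbols and $g$ consists of $J$ groups of $k$ symbols. A position is *blocking* if it belongs to $z$ and its symbol is outside $\{1,\dots,t\}$, or if it belongs to $g$ and its symbol is nonzero. A word is *open* if it has no blocking position.

**The model.** For every position $u$, every value $\tilde x$ of $x^u$ and every $\tilde y\in\{-1,1\}$, take the basis function $\mathbf 1\{x^u=\tilde x,\ y=\tilde y\}$. There are $b_0=2H\,2^{\ell(w+1)}=n^{o(1)}$ such functions, and they do not depend on $\zeta$. The coefficient is $W_u(1+\tilde yE_u)/2$, where the weight $W_u$ and the bias $E_u$ are determined by the hidden symbol of $\tilde x$:

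| Position | $W_u$ | $E_u$ |
|---|---|---|
| In $z$, with symbol $j\in\{1,\dots,t\}$ | $M^{-j}$ | $(-1)^jc\,\theta^{t-j}$ |
| In $g$, with symbol $0$ | $0$ | $0$ |
| Blocking | $M^{-1}$ | $0$ |

For an input $x$, put $W=\sum_uW_u$ and $E=\sum_uW_uE_u/W$. Then $f_\alpha(x,y)=W(1+yE)/2$, so

$$M^{-t}/2\le W/2\le N_\alpha(x)\le W\le H/M.\tag{7}$$

The mean of $y$ under $p_\alpha(\cdot|x)$ is $r(h):=\tanh(s\operatorname{artanh}E)$. It has the sign of $E$ and satisfies $|E|\le|r|\le s|E|\le1/2$. As a function of $h$, it does not depend on $\zeta$.

Suppose that $h$ is open and $z$ has level $i$, attained at $n_i\ge1$ positions. Since $M\theta=2K$,

$$E=(-1)^ic\,\theta^{t-i}\,\frac{n_i+e_1}{n_i+e_2}\qquad\text{with }|e_1|\le\tfrac12,\quad0\le e_2\le\tfrac12.$$

Therefore

$$\tfrac13c\,\theta^{t-i}\le(-1)^ir(h)\le2sc\,\theta^{t-i}.\tag{8}$$

If $h$ is not open, then $W\ge M^{-1}$, while each position of $z$ has $|W_uE_u|\le cM^{-1}\theta^{t-1}$. In this case,

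$$|r(h)|\le scK\theta^{t-1}\le\theta^{t-1}.\tag{9}$$

### 3.4 Generating Samples from Noisy Parities

For $\lambda\in(\mathbb F_2^\ell)^H$, write $\chi_\lambda(h)=(-1)^{\langle\lambda,h\rangle}$. Call a family $(\lambda^j)$ *separated* if each member has $k$ positions at which it is nonzero and all other members vanish. Densities of inputs are taken relative to the uniform distribution.

**Lemma 5.** *Given a separated family and one noisy parity example for each member, either of the following can be sampled efficiently without knowing $\zeta$.*

*(a) A uniform input $x$ and signs $\xi_j$ that, given $x$, are independent with means $\frac12\chi_{\lambda^j}(h)$.*

*(b) For prescribed signs $\sigma_j$, an input with density $\prod_j(1+\frac12\sigma_j\chi_{\lambda^j}(h))$.*

*Proof.* We have

$$\langle\lambda,h\rangle=\langle\mathcal L_\lambda(B),\zeta\rangle+\langle\lambda,o\rangle,\qquad\mathcal L_\lambda(B):=\sum_uS_u^\top B_u^\top\lambda_u.$$

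If $\lambda_u\ne0$, then $B_u^\top\lambda_u$ can be any vector in $\mathbb F_2^w$. Any $k$ of the maps $S_u$ are jointly injective, so the ranges of their transposes span $\mathbb F_2^\kappa$. By separation, the linear map $B\mapsto(\mathcal L_{\lambda^j}(B))_j$ is onto.

Given examples $(a_j,\varepsilon_j)$, draw $B$ uniformly among the solutions of the equations $\mathcal L_{\lambda^j}(B)=a_j$. Then $B$ is uniform. Draw $o$ uniformly and set $\xi_j=\varepsilon_j(-1)^{\langle\lambda^j,o\rangle}$. Each $\xi_j$ is $\chi_{\lambda^j}(h)$ multiplied by the independent noise of its example, which proves (a).

The $\lambda^j$ are linearly independent. Hence the event that $\xi_j=\sigma_j$ for all $j$ has the same probability for every value of $(B,\varepsilon)$. Conditioning on it amounts to drawing $o$ uniformly among the solutions of these linear equations. Bayes' formula gives the density in (b). ∎

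The next lemma chooses the input distribution so that the cancellations of Lemma 4 fit the model of Section 3.3.

**Lemma 6.** *There is a sampler, independent of $\zeta$, that turns at most $J$ noisy parity examples into a pair $(x,y)$ with $\mathbb E[y|x]=\tilde r(h)$, where*

$$|\tilde r-r|\le\delta\ \text{ everywhere},\qquad\min\{\mathbb E\,r^2,\ \mathbb E\,\tilde r^2\}\ge c^2T^{-H}.$$

*On null examples, it outputs a fair sign $y$ independent of $x$.*

*Proof.* The sampler chooses one of two branches with equal probability.

*First branch.* Put $\Omega(h)=\omega(z)$ on open words and $\Omega(h)=0$ elsewhere. Expand $\Omega=\sum_\lambda\widehat\Omega(\lambda)\chi_\lambda$. By Lemma 4(a), every $\lambda$ with $\widehat\Omega(\lambda)\ne0$ has at least $k$ nonzero positions. By Lemma 4(c),

$$1\le\|\Omega\|_\infty\le\|\widehat\Omega\|_1\le\sum_z|\omega(z)|\le8.$$

Draw $\lambda$ with probability proportional to $|\widehat\Omega(\lambda)|$, apply Lemma 5(a) to it, and output $y=\operatorname{sign}(\widehat\Omega(\lambda))\,\xi$. Then $x$ is uniform and $\mathbb E[y|x]=c_1\Omega(h)$, where $c_1=1/(2\|\widehat\Omega\|_1)\in[1/16,1/2]$.

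*Second branch.* For $z\in\{1,\dots,t\}^K$ of level at least $2$, define $q(z)$ by

$$2+\Lambda q(z)=\frac{c_1\omega(z)}{r(z,0)},\tag{10}$$

and put $q=0$ elsewhere. By Lemma 4(b) and (8), the right-hand side lies between $1/(64scT^K)=2$ and $2D/c$. Hence $q\ge0$, and $\sum_zq(z)\le1$ by the choice of $J$.

With probability $1-\sum_zq(z)$, draw a uniform input. Otherwise select a word $z^\circ$, each with overall probability $q(z^\circ)$. For $j=1,\dots,J$, choose $\lambda^j$ as follows: it is independent and uniform on the positions of $z$, equal to a fixed nonzero symbol on the $j$th group of $g$, and zero on the other groups. This family is separated. Draw $x$ by Lemma 5(b) with $\sigma_j=\chi_{\lambda^j}(z^\circ,0)$.

At a word with $g=0$, the density of this input, averaged over the $\lambda^j$, is

$$\left(1+\tfrac12\mathbf 1\{z=z^\circ\}\right)^J=1+\Lambda\mathbf 1\{z=z^\circ\}.$$

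Thus the input density of the second branch depends only on $h$ and equals $1+\Lambda q(z)$ when $g=0$. In this branch, let $y$ be an independent fair sign.

*The mixture.* Combining the branches gives

$$\tilde r(h)=\frac{c_1\omega(z)}{2+\Lambda q(z)}\ \text{ on open words},\qquad\tilde r(h)=0\ \text{ elsewhere}.$$

By (10), $\tilde r=r$ on open words of level at least $2$. On open words of level $1$, we have $|\tilde r|\le\delta/4$ and $|r|\le\theta^{t-1}$. On the remaining words, (9) applies. Hence $|\tilde r-r|\le\delta$ everywhere.

The open word with $z=(t,\dots,t)$ has probability at least $T^{-H}$, and $|r|=|\tilde r|\ge c$ there. This gives the second bound.

On a null example, the first branch multiplies $y$ by a fair sign that was not used to draw $x$. The second branch always outputs an independent fair sign. This proves the last claim. ∎

### 3.5 Proof of the Main Theorem

The class $\mathcal P(R,\Delta)$ grows with $R$. By decreasing $\rho$ if necessary, we may assume that $\tau=\min(1-\mu,\nu)-\rho/s$. Choose $A$ so that

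$$\eta':=\frac\eta2-\frac{\rho}{s(A+1)}>0,$$

and put $m:=n^{-\tau-\eta/2}$.

Take $G$ disjoint copies of the construction, where $G$ is specified below. Each copy has its own basis functions and its own independent uniform secret. It receives probability $m/G$, and within it the input is distributed as in Lemma 6.

Put the remaining probability on one dummy input with a fair output. Give this input two basis functions, one for each output, with coefficients $H/(2M)$. Pad the basis to size $b$ using functions with coefficient zero. By (5) and (7), the normalization factor varies by a ratio of at most $R$.

**Unpredictability.** Fix one copy. Suppose that its training samples and an independent test pair $(x,y)$ from it are generated by Lemma 6, while any other copies follow the model. Let $\widehat r(x)$ be the mean of $\widehat p(\cdot|x)$. We claim that

$$|\mathbb E[\widehat r\,\tilde r]|=n^{-\omega(1)},\tag{11}$$

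where the expectation includes the secrets.

Consider a distinguisher that feeds its examples to the sampler for this copy. It simulates the other copies with secrets of its own and generates any unlabeled inputs in the same way. It then runs the estimator, draws $\widehat y$ from $\widehat p(\cdot|x)$, and accepts if $\widehat y=y$. It accepts with probability $(1+\mathbb E[\widehat r\,\tilde r])/2$ on noisy parity examples and $1/2$ on null examples.

All probability tables used here have at most $T^H=n^{o(1)}$ entries. Storing them with $\lceil L^2\rceil$ bits of precision changes the acceptance probabilities by $n^{-\omega(1)}$. The distinguisher is therefore a circuit of size $n^{O(1)}$. By (6), some $c_0<1$ satisfies $2^{\kappa^{c_0}}=n^{\omega(1)}$. Assumption LPN now gives (11).

We also need a comparison of the two output laws. Since $|r|\le1/2$, the Kullback-Leibler divergence from a sign with mean $\tilde r$ to a sign with mean $r$ is at most

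$$\frac{(\tilde r-r)^2}{1-r^2}\le2\delta^2.\tag{12}$$

**Case 1: $\nu\le1-\mu$.** Take $G=1$, and let the true conditional mean on this copy be $\tilde r$. By (6) and (12), the approximation error is at most $2m\delta^2=n^{-\nu-\eta'+o(1)}\le\Delta$. The distribution thus belongs to $\mathcal P(R,\Delta)$. For a test input in the copy, Lemma 6 and (11) give

$$\mathbb E(\widehat r-\tilde r)^2\ge\mathbb E\,\tilde r^2-2\,\mathbb E[\widehat r\,\tilde r]\ge n^{-o(1)}.$$

**Case 2: $\nu>1-\mu$.** Take $G=\lfloor(b-2)/b_0\rfloor=n^{\mu-o(1)}$, and let the true conditional mean be $r$ in every copy. The model is then exactly correct.

Fix one copy, and compare this experiment with the one in which only that copy uses $\tilde r$. The inputs, including unlabeled ones, have the same law in both experiments. Given the secrets, (12) and Pinsker's inequality bound the total variation distance between the two training sets by

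$$\delta\sqrt{nm/G}=n^{-\eta'/2+o(1)}.$$

For a test input in the fixed copy, we change experiments, replace $r$ by $\tilde r$, and apply (11). This yields

$$\mathbb E(\widehat r-r)^2\ge\mathbb E\,r^2-2\,\mathbb E[\widehat r\,r]\ge c^2T^{-H}-4\delta\sqrt{nm/G}-2\delta-n^{-\omega(1)}=n^{-o(1)}.$$

The bound is the same for every copy.

**Conclusion.** The total variation distance between two signs is half the absolute difference of their means. In both cases the copies have total probability $m$, so the risk averaged over the secrets is at least $m\,n^{-o(1)}\ge n^{-\tau-\eta}$. Some choice of secrets attains this bound. ∎

### 3.6 Extension to Gaussian Kernels and Tail Conditions

The lower bound also holds for the kernel shape used in LS-CDE.

**Corollary 7.** *Suppose that Assumption LPN holds and $s=1$. The conclusion of Theorem 3 holds with a real output, inputs of dimension $O(\log^2n)$, and basis functions*

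$$\phi_l(x,y)=\exp\left(-\frac{\|x-u_l\|^2+(y-v_l)^2}{2\sigma^2}\right)$$

*with fixed known centers and common width $\sigma=1/\log n$. It also holds for the error $\mathbb E\int(\widehat p-p)^2\,dy$.*

*Proof.* Assign distinct codewords in $\{-1,1\}^{d_0}$, with $d_0=O(L)$, to the pairs consisting of a copy and a value $\tilde x$. Reserve one more codeword for the dummy input. Represent an input by its $H$ codewords, one in each block.

For the basis function indexed by a copy and by $(u,\tilde x,\tilde y)$, take the output center $\tilde y$. Take the input center that has the corresponding codeword in block $u$ and zeros elsewhere. Use the first block for the dummy functions. The squared input distance is $(H-1)d_0$ when the codewords match, and it is larger by at least $4$ otherwise.

Up to a common constant, each input factor is therefore the former indicator plus $O(e^{-2L^2})$. With the same coefficients, the normalization factor changes by a relative amount $n^{-\omega(1)}$, which the spare factor $M$ in (5) absorbs. The output is a sign plus independent $N(0,\sigma^2)$ noise, and the mean of the sign is within $n^{-\omega(1)}$ of its former value.

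In Case 2, use this model as the true distribution. In Case 1, add Gaussian noise to the former outputs; the approximation error stays below $\Delta$ by (12) and data processing. In both cases, adding noise to the binary samples reproduces the new samples up to total variation $n^{-\omega(1)}$.

An estimator for the new problem thus yields a binary estimator, which reports $+1$ when a draw from $\widehat p$ lies in $[0,2]$. Its total variation error is at most $|\int_0^2(\widehat p-p)\,dy|+n^{-\omega(1)}$. This integral is bounded both by $\mathrm{TV}_x(\widehat p)$ and by $(2\int(\widehat p-p)^2dy)^{1/2}$. The bound $m\,n^{-o(1)}$ of Section 3.5 completes the proof. ∎

A small fraction of inputs with a small normalization factor is enough to change the rate.

**Corollary 8.** *Fix $\gamma>0$ and let $b=\lceil n^\mu\rceil$. Consider correctly specified models with binary outputs, $N_\alpha\le1$, and $\Pr(N_\alpha(x)\le u)\le(2u)^\gamma$ for all $u>0$. Under Assumption LPN, the optimal worst-case squared total variation error in polynomial time is $(b/n)^{\gamma/(1+\gamma)}$, up to a factor $n^{o(1)}$.*

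*Proof.* By (4) and Pinsker's inequality, the error is at most $(2u)^\gamma+O(b\log n/(nu))$. Take $u=(b/n)^{1/(1+\gamma)}$.

For the lower bound, use Case 2 with $\rho/s=(1-\mu)/(1+\gamma)$, so that $\tau=\gamma\rho/s$. Multiply $\alpha$ by $M/H$. Then $N_\alpha\in[1/2,1]$ at the dummy input. The other inputs have $N_\alpha\in[n^{-\rho/s},1]$ and total probability $m\le n^{-\gamma\rho/s}$. The tail condition follows. ∎

## 4 Discussions

Here we compare the results with related approaches and identify the ideas on which the proofs build.

### 4.1 Least-Squares and Log-Linear Methods

Theorem 3 does not conflict with the analysis of LS-CDE [22], which corresponds to $R=1$. It shows that, under Assumption LPN, no polynomial-time modification of that method can handle the whole family (1) at the statistical rate.

For log-linear models with finitely many outputs, efficient aggregation depends only logarithmically on the size of the parameters [14]. Our exponent $\rho/s$ describes the transition between the two situations, since the price of normalization vanishes as $s\to\infty$.

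### 4.2 Mixtures of Experts

With Gaussian kernels, (1) is a softmax-gated mixture of experts in which only the gate intercepts are unknown. Efficient algorithms for mixtures of experts exist under distributional assumptions such as Gaussian inputs [20]. Corollary 7 concerns arbitrary input distributions.

The difficulty is not caused by local optima of the population likelihood. Let $s=1$ and $p=p_{\alpha^*}$. At a strictly positive $\alpha$, the derivative of the expected log-likelihood in the direction $\alpha^*-\alpha$ is

$$\mathbb E\left[\frac{Z_{\alpha^*}(x)}{Z_\alpha(x)}\int\frac{(p_{\alpha^*}-p_\alpha)^2}{p_\alpha}\,dy\right].$$

It is positive unless $p_\alpha$ is correct, but it gives little weight to inputs where $Z_{\alpha^*}/Z_\alpha$ is small.

### 4.3 Specialists and Portfolios

Theorem 1 rests on known ideas. Guarantees weighted by the normalization factor appear in Freund et al. [15]. For $s=1$, the function $v_i$ expresses the device of assigning the learner's own prediction to an abstaining expert [8]. The volume argument comes from universal portfolios [9, 5], whose efficient implementation is studied in [17, 16]. We adapt these ideas to general powers and to a parameter set determined by the inputs. Proposition 2 is a standard Bayesian mixture bound.

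### 4.4 Other Computational Lower Bounds

Kanade and Steinke [18] relate adversarial learning with sleeping experts to agnostic learning of disjunctions. The time bounds reported in [12] for the latter problem are far apart, and these results do not determine a convergence rate. Sharp computational gaps are known for sparse principal component detection under the planted clique hypothesis [3], and for sparse regression when the estimate must itself be sparse [24]. To our knowledge, matching polynomial-time rates and approximation factors have not previously been established for normalized conditional models.

Our hard model is a soft form of a probabilistic decision list [19]. Growth across alternating levels goes back to Beigel [2], and dual forms of this argument appear in Thaler [23]. Interpolation at squares follows Špalek [21]. Letting a secret select among indicator features is used by Daniely and Vardi [10]. Concealing informative inputs among inputs with noisy labels is familiar from lower bounds for Massart noise [7, 11].

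Two further steps produce the exact exponent. Lemma 4 obtains nearly optimal growth while the word length stays independent of the number of levels. Equation (10) then shapes the input distribution so that the simulated outputs match the normalized model up to the residue $\delta$.

## 5 Conclusions and Outlook

We determined the polynomial-time rate for normalized linear and power models, in the worst case over input distributions and with polynomially scaling parameters. Under near-exponential hardness of learning parity with noise, the rate is $R^{1/s}(\Delta+b/n)$ up to a factor $n^{o(1)}$, whenever this quantity is below one. Unlimited computation removes the factor $R^{1/s}$, whereas polynomially many unlabeled inputs do not.

The lower bound loses a factor $n^{o(1)}$, so it does not settle the case of constant or polylogarithmic $R$. The Gaussian construction uses fixed centers and a growing input dimension, and it would be useful to know whether the gap persists when the centers are drawn from the training samples. Finally, the estimator of Section 2 relies on volume computation. A method with the same guarantee and a running time close to that of LS-CDE would be of practical value.
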